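# Space-time cuts for multi-agent path finding: a 1/N convergence rate with a subexponential constant on planar and grid maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent path finding (MAPF) asks for collision-free paths of minimum total cost for $m$ agents on a graph with vertex set $\mathcal V$. He, Tang, Cai and Li bounded the average suboptimality of a Monte Carlo tree search after $N$ iterations by $\mathcal O(1/\sqrt N)$. Their constant is exponential in the depth of the constraint tree, which can be at least linear in the optimal cost $F_*$ even on grids. We give a deterministic algorithm with polynomial-time iterations that starts from any feasible solution, of cost $B$, and has average suboptimality at most $(B-F_*)\Lambda/N$. Up to factors polynomial in $|\mathcal V|$, the constant $\Lambda$ is $2^{\mathcal O(F_*+m)}$ on all maps, $|\mathcal V|^{\mathcal O(F_*^{2/3})}$ on planar maps, and $2^{\mathcal O(F_*^{2/3}\log F_*)}$ on two-dimensional grid maps. Under the randomized Exponential Time Hypothesis, every guarantee that decays polynomially in $N$ needs a constant $2^{\Omega(F_*^{2/3})}$ on 4-connected grid maps, if iterations take polynomial time. The grid bound is therefore tight up to the logarithm in the exponent.

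*Keywords:* Multi-agent path finding; Non-asymptotic performance; Subexponential algorithm; Exponential Time Hypothesis

## 1. Introduction

In multi-agent path finding (MAPF), $m$ agents must travel from their sources to their goals on a shared map without colliding [2]. The objective $F$ is the sum of the travel times. Minimizing it is NP-hard, so solvers are often stopped early, and one wants to know how far their output can be from the optimum $F_*$. For an algorithm that outputs feasible solutions $X_1,X_2,\dots$, this is measured by

$$\delta_N=\min_{n\le N}F(X_n)-F_*\ \le\ \bar\delta_N=\frac1N\sum_{n=1}^N F(X_n)-F_* .$$

He et al. [1] introduced non-asymptotic bounds on these quantities. Their algorithm, MCCTS, runs Monte Carlo tree search on the constraint tree of conflict-based search (CBS) [3]. Suppose that every simulation returns a feasible solution of cost at most $B$, and that the tree has branching factor $K$ and depth at most $L$. Their main theorem [1, Theorem 3] states that, for an exploration parameter $\rho>0$,

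$$\mathbb E[\bar\delta_N]\le\frac{2BK}{\sqrt N}\left((1+4\rho^2)L+2\rho^4\Big(\frac{96B^2K^2}{\rho^2}+3\Big)^L\right).\tag{1}$$

Costs are integers, so a bound of this kind yields an optimal solution with good probability once it falls well below 1. Its strength is therefore decided mainly by its constant. The constant in (1) is exponential in $L$, and the estimate of $L$ in [1] is $mB(|\mathcal V|+|\mathcal E|)$, where $\mathcal V$ and $\mathcal E$ are the vertices and edges of the map. Even on grids, $L$ can be at least $F_*/5$.

This work improves the rate and the constant, and shows that little room is left on grids. We replace the bandit rule by a search that cuts a solution once in time and periodically in space. The contributions are as follows.

- Given one feasible solution of cost $B$, a deterministic algorithm with polynomial-time iterations achieves $\bar\delta_N\le(B-F_*)\Lambda/N$, and $\delta_N=0$ for $N\ge\Lambda$. On every map, $\Lambda\le2^{L+1}$ and $\Lambda\le 2^{\mathcal O(F_*+m)}|\mathcal V|^{\mathcal O(1)}$.
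- On planar maps, and on maps excluding a fixed minor, $\Lambda\le|\mathcal V|^{\mathcal O(F_*^{2/3})}$. On two-dimensional grid maps with arbitrary obstacles,
$$\Lambda\le2^{\mathcal O(F_*^{2/3}\log F_*)}\,|\mathcal V|^{\mathcal O(1)}.$$
To our knowledge, these are the first bounds for MAPF on such maps whose exponent is sublinear in $F_*$.
- Under the randomized Exponential Time Hypothesis (ETH), no algorithm with polynomial-time iterations improves the power $2/3$ on 4-connected grid maps, or the linear exponent on general directed maps. This holds for every polynomial rate in $N$.

Section 2 defines the problem, Section 3 reviews related work, and Section 4 collects known tools. Section 5 turns MAPF into a system of local constraints. Section 6 presents the algorithm and the main theorem, Section 7 gives the lower bounds, and Section 8 concludes. Proofs are in the appendices.

**Notations.** Solutions are written as capital letters, and $x_i^{[t]}$ is the location of agent $i$ at time $t$. For a vertex set $\mathcal Z$, $G-\mathcal Z$ is the map with $\mathcal Z$ deleted. Planarity, minors and tree decompositions refer to the underlying undirected graph. Constants hidden in $\mathcal O(\cdot)$ depend only on the class of maps.

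## 2. Problem definition

We use the model of [1]. A *map* is a directed graph $G=(\mathcal V,\mathcal E)$, in which a loop permits waiting. Agent $i$ has a source $s_i$ and a goal $g_i$. Its path is a walk $s_i=x_i^{[0]},\dots,x_i^{[T_i]}=g_i$, and it stays at $g_i$ after time $T_i$.

Two agents have a *vertex conflict* if they occupy one vertex at the same time. They have an *edge conflict* if they exchange locations in one step. A solution $X$ is *feasible* if it has no conflict, and its cost is $F(X)=\sum_iT_i$.

We assume that the instance is solvable, so sources are distinct, goals are distinct, and $m\le|\mathcal V|$. To avoid trivial cases, we also assume $F_*\ge2$.

A *move* is a tuple $(i,t,u,v)$ with $(u,v)\in\mathcal E$ and $t\ge1$. It says that agent $i$ is at $u$ at time $t-1$ and at $v$ at time $t$. A solution $X$ consists of exactly $F(X)$ moves, waits included.

A *$d$-dimensional grid map*, for fixed $d\ge2$, is a map given with $\mathcal V\subset\mathbb Z^d$ whose edges change each coordinate by at most 1. A *standard grid map* is a finite subset of $\mathbb Z^2$ with all loops and with edges in both directions between all points at Euclidean distance 1. These are the usual 4-connected benchmark maps.

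## 3. Related work on MAPF

Anytime solvers include focal search [5], large neighborhood search [6], and a recent continuous-time variant of CBS [7]. The only non-asymptotic rate for MAPF that we know of is (1), which builds on the polynomial exploration bonus of Shah et al. [8]. On abstract trees, such bonuses can take doubly exponential time in the depth to find the optimum [9]. We use (1) only for comparison.

The closest upper bounds are those of Gordon et al. [4]. For CBS with positive constraints and makespan $T$, they prove a bound of $\mathcal O((m|\mathcal V|T)^{mT})$ on the tree size, and they give evidence for $\mathcal O((e|\mathcal V|)^{mT})$. Both exponents are at least the sum of costs. Search in the joint state space takes time $|\mathcal V|^{\mathcal O(m)}$, and $m$ can be linear in $F_*$. Parameterized algorithms have mainly addressed makespan and total distance [10–12]. In particular, total distance is a fixed-parameter tractable parameter on planar maps [12].

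For the sum of costs, it is NP-hard to decide whether all agents can follow shortest paths without delay, both on planar maps [14] and on grids [15]. We borrow this criterion, and the use of head-on collisions, from those papers. For total distance, Geft and Halperin [16] exclude time $2^{o(m)}$ and $2^{o(|\mathcal V|)}$ on grids under ETH. Their agents travel distances linear in the formula size, so the total cost is quadratic. Our construction has cost $\mathcal O(\ell^{3/2})$ for formulas of size $\ell$.

Several techniques come from elsewhere. Periodic slicing is due to Baker [17], and guessing the part of a solution that lies on one slice appears in [18, 19]. Color coding is due to Alon et al. [20]. Our cropping step resembles the grid kernels in [13]. The layout in our lower bound is in the spirit of the embeddings in [21, 22]. The new ingredients are the combination of slicing with a cut in time, and a construction on grids that matches it.

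## 4. Preliminaries on exact search

**CBS** [3]. A node of the constraint tree holds a set of constraints and, for each agent, a shortest path obeying them. A node with a conflict has at most two children, each requiring one single-agent path finding (SAPF) call. Best-first search selects only nodes of cost at most $F_*$, and the first conflict-free node it selects is optimal.

We fix a rule for choosing conflicts and let $L$ bound the depth of the nodes of cost at most $F_*$. Any bound on the depth of the whole tree, which is how $L$ is used in the proof of (1), is also valid here. Constraints along a branch are distinct, so one can always take $L\le mF_*(|\mathcal V|+|\mathcal E|)$.

**Joint search.** A joint state records, for each agent, a location and a flag saying that it has finished. An agent at its goal may set its flag at no cost. A step moves all unflagged agents without conflict and costs their number. Dijkstra's algorithm on these $(2|\mathcal V|)^m$ states finds an optimal solution, or reports that none exists, in time $|\mathcal V|^{\mathcal O(m)}$. In particular, $F_*\le m(2|\mathcal V|)^m$.

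**Dynamic programming** [24]. Consider $n$ variables with domains of size at most $D$, unary costs, and binary constraints. Given a tree decomposition of width $b$ of the constraint graph, a cheapest satisfying assignment can be found in time $D^{\mathcal O(b+1)}n^{\mathcal O(1)}$.

**Perfect hashing** [25]. For $r\ge q$, one can construct in time $2^{\mathcal O(q)}r^{\mathcal O(1)}$ a family of maps from an $r$-element set to $\{1,\dots,q\}$ such that every subset of size at most $q$ is mapped injectively by some member.

**Slicing.** The following is an algorithmic form of treewidth fragility [29].

**Definition 1** *(Sliceable class).* Let $a\ge0$ be an integer. A class of maps closed under induced subgraphs is *$a$-sliceable* if there is an integer $c\ge1$ with the following property. For every map $G$ in the class and every $k\ge1$, one can compute in time $2^{\mathcal O(k^a)}(k|\mathcal V|)^{\mathcal O(1)}$:

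- sets $\mathcal Z_1,\dots,\mathcal Z_k\subseteq\mathcal V$ such that each vertex lies in at most $c$ of them;
- for each $j$, a tree decomposition of $G-\mathcal Z_j$ of width at most $ck^a$.

Maps excluding a fixed minor, including planar maps, are 1-sliceable. Indeed, their vertices can be partitioned in polynomial time into $k$ sets such that deleting any one set leaves treewidth $\mathcal O(k)$ [26]. For a graph of treewidth $b$, a decomposition of width at most $2b+1$ can be found in time $2^{\mathcal O(b)}|\mathcal V|$ [27]. Maps of bounded treewidth are 0-sliceable, with every $\mathcal Z_j$ empty.

The $d$-dimensional grid maps are $(d-1)$-sliceable. Let $\mathcal Z_j$ contain the points having one of their first $d-1$ coordinates congruent to $j$ modulo $k$. Each component of $G-\mathcal Z_j$ lies in a tube whose cross-sections have at most $k^{d-1}$ points. Pairs of consecutive cross-sections form a path decomposition.

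## 5. From MAPF to local constraints

We cut a solution at a time $\tau\ge1$. After the cut few agents are still moving, and before it each vertex has a short history.

### 5.1. Handovers and traces

**Definition 2** *(Handover).* A *handover* is a set $\mathcal A$ of agents with distinct vertices $p_i$, $i\in\mathcal A$, none of which is the goal of an agent outside $\mathcal A$.

An *early plan* for the handover is a set of paths from the sources with no conflict up to time $\tau$. Each $i\in\mathcal A$ makes exactly $\tau$ moves and ends at $p_i$. Each $i\notin\mathcal A$ makes at most $\tau$ moves, ends at $g_i$ and stays there.

The *late instance* has agents $\mathcal A$, sources $p_i$ and goals $g_i$. Its map is $G$ with the goals of all other agents deleted.

An early plan followed by a feasible solution of the late instance is a feasible solution, and the costs add. Every feasible solution arises in this way, with $\mathcal A=\{i:T_i>\tau\}$.

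**Definition 3** *(Admissible trace).* Fix a handover and a set $\mathcal M$ of moves with times at most $\tau$. The *trace* of $\mathcal M$ at $v$ is the set of its moves having $v$ as an endpoint.

Each move $(i,t,u,v)$ gives an *arrival* $(i,t)$ at $v$ and a *departure* $(i,t-1)$ from $u$. There is also an arrival $(i,0)$ at $s_i$. Both kinds are counted with multiplicity. An arrival at $v$ is *final* if it is not also a departure from $v$. The trace at $v$ is *admissible* if the following hold.

1. The arrivals have distinct times, the departures have distinct times, and every departure is an arrival.
2. If $v=p_i$ with $i\in\mathcal A$, there is exactly one final arrival, namely $(i,\tau)$. If $v=g_i$ with $i\notin\mathcal A$, there is exactly one final arrival; it belongs to $i$ and is the latest arrival. Otherwise there is no final arrival.
3. The trace contains no two moves $(i,t,u,v)$ and $(j,t,v,u)$ with $u\ne v$.

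An admissible trace has at most $2\tau$ moves.

**Lemma 1.** *$\mathcal M$ is the set of moves of an early plan if and only if all its traces are admissible.*

**Proof.** See Appendix A.

### 5.2. Searching across a cut

Call a feasible solution *$(\tau,\mathcal Z,w)$-thin* if at most $w$ agents have $T_i>\tau$, and at most $w$ of its moves with times up to $\tau$ have an endpoint in $\mathcal Z$.

**Theorem 1.** *There is an algorithm that receives an instance, integers $\tau,w\ge1$, a set $\mathcal Z\subseteq\mathcal V$, and a tree decomposition of $G-\mathcal Z$ of width $b\ge0$. It runs in time $(\tau|\mathcal V|)^{\mathcal O(w+\tau(b+1))}$ and returns a feasible solution or nothing. If a $(\tau,\mathcal Z,w)$-thin solution $Y$ exists, it returns a solution of cost at most $F(Y)$.*

**Proof.** See Appendix A.

## 6. STCS: an anytime framework based on space-time cuts

### 6.1. Motivation for the algorithm design

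Consider a solution of cost $k^3$ on a planar map. At most $k^2$ agents move after time $k$. Among $k$ slices, one is touched by only $\mathcal O(k^2)$ moves. Deleting that slice leaves bags of $\mathcal O(k)$ vertices, and each vertex sees $\mathcal O(k)$ moves up to time $k$. All three quantities in the exponent of Theorem 1 are thus $\mathcal O(k^2)$, which explains the power $2/3$.

### 6.2. Implementation of STCS

Space-time cut search (STCS) interleaves CBS with two further searches.

**Cut search.** This search is used when the map belongs to a known $a$-sliceable class. Call an agent *displaced* if $s_i\ne g_i$. For $k=1,2,\dots$, stage $k$ sets $C=k^{a+2}$ and $w=2ck^{a+1}$ and does the following.

1. Let $\mathcal U$ be the set of vertices within undirected distance $C$ of the source of a displaced agent. Skip the stage if more than $C$ agents are displaced, or if the goal of a displaced agent lies outside $\mathcal U$.
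2. Form the *cropped instance* on the map induced by $\mathcal U$, keeping the agents whose sources lie in $\mathcal U$. The other agents never move.
3. If at most $w$ agents remain, run joint search. Otherwise compute $\mathcal Z_1,\dots,\mathcal Z_k$ for the cropped map, and apply Theorem 1 with $(\tau,\mathcal Z,w)=(k,\mathcal Z_j,w)$ for each $j$.

**Color search.** For $C=1,2,\dots$, stage $C$ uses the *resources* $(v,t)$ and $(\{u,v\},t)$, where $u\ne v$ are vertices and $1\le t\le C$. A move $(i,t,u,v)$ uses $(v,t)$ and, if $u\ne v$, also $(\{u,v\},t)$. The stage builds a perfect hash family that colors the resources with $2C$ colors. For each coloring and each vector $(T_1,\dots,T_m)$ of non-negative integers with sum $C$, it does the following.

1. For every agent $i$ and color set $\mathcal S$, solve one SAPF problem. It asks for a path from $s_i$ to $g_i$ with exactly $T_i$ moves that uses only colors in $\mathcal S$ and, for all $j\ne i$, avoids $g_j$ at times $t\ge T_j$.
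2. By dynamic programming over color sets, look for pairwise disjoint sets $\mathcal S_1,\dots,\mathcal S_m$ whose paths all exist. If they are found, report these paths.

**Algorithm 1** (STCS). The input is an instance and a feasible solution $X_0$ of cost $B$, for example the result of one simulation of [1]. Create the root of the constraint tree. Then, for $n=1,2,\dots$:

1. Select and process one node of CBS.
2. Advance the color search and the cut search by one elementary step each.
3. Output as $X_n$ the cheapest feasible solution known so far.

Once CBS selects a conflict-free node, all searches stop and later iterations repeat the output.

Each iteration takes time polynomial in $|\mathcal V|$ and $B$, and the first $N$ iterations make at most $m+3N$ SAPF calls. The algorithm does not need to know $F_*$ or $L$.

### 6.3. Main theoretical results

**Theorem 2.** *Run Algorithm 1 on a solvable instance with a feasible solution of cost $B$. Every $X_n$ is feasible, and there is an integer $\Lambda$ such that $F(X_n)=F_*$ for all $n\ge\Lambda$. For all $N\ge1$,*

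$$\delta_N\le\bar\delta_N\le(B-F_*)\min\Big\{1,\frac{\Lambda}{N}\Big\}.\tag{2}$$

*The least such $\Lambda$ satisfies all of the following bounds.*

1. *On every map, $\Lambda\le2^{L+1}$.*
2. *On every map, $\Lambda\le2^{\mathcal O(F_*+m)}|\mathcal V|^{\mathcal O(1)}$.*
3. *On an $a$-sliceable class, $\Lambda\le|\mathcal V|^{\mathcal O(\mu)}$, where $\mu=\min\{m,F_*^{(a+1)/(a+2)}\}$. For planar maps and maps excluding a fixed minor, $\mu\le F_*^{2/3}$.*
4. *On $d$-dimensional grid maps, $\Lambda\le F_*^{\mathcal O(\mu)}|\mathcal V|^{\mathcal O(1)}$, where $\mu=\min\{m,F_*^{d/(d+1)}\}$.*

**Proof.** See Appendix B.

**Remark 1** *(Comparison with MCCTS).* Let $L\ge2$ and $y=96B^2K^2/\rho^2$. Since $(y+3)^L\ge y^23^{L-2}$, the right-hand side of (1) is at least $B\,3^{L+1}/\sqrt N$ for every $\rho>0$. Bound 1 therefore improves (1) by a factor of at least $\sqrt N$ on every map, and it holds deterministically. The order $1/N$ cannot be improved, because one suboptimal output already gives $\bar\delta_N\ge1/N$.

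**Remark 2** *(The constant).* Passing from an exact search to the rate $1/N$ is elementary. The substance of Theorem 2 is in bounds 2–4, which no estimate of $L$ can give on grids.

To see this, take $r$ separate plus-shaped crossings of five cells each, with two agents crossing in each. Then $F_*=5r$, and a conflict-free node needs a constraint in every crossing. Hence $L\ge F_*/5$, and the constant in (1) is at least $3^{F_*/5}$.

**Corollary 1.** *Without any initial solution, a solvable instance can be solved optimally in time $2^{\mathcal O(F_*^{2/3}\log F_*)}|\mathcal V|^{\mathcal O(1)}$ on two-dimensional grid maps, and in time $|\mathcal V|^{\mathcal O(F_*^{2/3})}$ on planar maps.*

**Proof.** See Appendix B.

## 7. Tightness of the convergence bound

By the sparsification lemma [28], the randomized ETH can be stated as follows. For some $\epsilon>0$, no bounded-error randomized algorithm decides 3-SAT in time $2^{\epsilon\ell}\ell^{\mathcal O(1)}$, where the size $\ell$ is the number of variables plus the number of clauses.

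We may assume that every clause has three literals, with repetition allowed, and that every variable occurs at most four times. To achieve this, give each occurrence its own variable and join the copies by a cycle of implications. The size grows by a constant factor. We call such formulas *bounded*.

Let $F_0$ be the sum of the distances from the sources to the goals. Then $F_*\ge F_0$, with equality exactly when all agents can follow shortest paths without waiting.

**Proposition 1.** *From a bounded formula of size $\ell$, one can construct in polynomial time an instance on a standard grid map and a feasible solution of cost $B$, such that*

$$m=\Theta(\ell),\qquad|\mathcal V|=\mathcal O(\ell),\qquad F_0,B=\Theta(\ell^{3/2}),$$

*and $F_*=F_0$ if and only if the formula is satisfiable.*

**Proof.** See Appendices C and D.

**Theorem 3.** *Assume the randomized ETH. Consider randomized algorithms that receive an instance and a feasible solution of cost $B$, and spend time polynomial in $|\mathcal V|$, $B$ and $\log n$ on iteration $n$. There is $\gamma>0$ such that, for all constants $\theta>0$ and $q\ge0$, no such algorithm guarantees*

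$$\mathbb E[\delta_N]\le(B|\mathcal V|)^q\left(\frac{2^{\gamma\Phi}}{N}\right)^{\theta}\quad\text{for all }N\ge1\tag{3}$$

*in either of the following settings:*

- *(a) standard grid maps, with $\Phi=F_*^{2/3}$;*
- *(b) directed maps, with $\Phi=F_*+m$.*

*This remains true when $B=\mathcal O(F_*)$.*

**Proof.** See Appendix E.

**Remark 3** *(What is tight).* Since $\bar\delta_N\ge\delta_N$, Theorem 3 also applies to the average. Taking $\theta=1/2$ covers every bound of the form (1), and $\theta=1$ covers (2). Under the hypothesis, bound 2 of Theorem 2 is thus optimal up to the constant in the exponent. Bound 3 for planar maps and bound 4 for $d=2$ are optimal up to a logarithmic factor in the exponent.

## 8. Concluding remark

Given one feasible solution, the average suboptimality of MAPF can be driven to zero at rate $1/N$. On standard grid maps, the best possible constant lies between $2^{\Omega(F_*^{2/3})}$ and $2^{\mathcal O(F_*^{2/3}\log F_*)}$, up to polynomial factors, with the lower bound conditional on the randomized ETH. We have not closed this logarithmic gap. We also do not know whether $|\mathcal V|$ can be removed from the base of the exponential on all planar maps. The results concern worst-case guarantees for STCS. They give no new rate for MCCTS itself, and we make no claim about practical running times.

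## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** In an early plan, the arrivals at $v$ are the visits to $v$ up to the end of each path, and the final arrivals are the ends of paths. Conditions 1–3 follow from the absence of conflicts.

Conversely, suppose that all traces are admissible. Start from the arrival $(i,0)$ at $s_i$. By condition 1, a non-final arrival $(i,t)$ is the departure of a unique move, which gives an arrival $(i,t+1)$. Following these moves yields a path for $i$ that ends at a final arrival. By condition 2, it ends at $p_i$ at time $\tau$ if $i\in\mathcal A$, and at $g_i$ otherwise.

We show by induction on $t$ that every move $(i,t,u,v)$ of $\mathcal M$ lies on this path. Its departure $(i,t-1)$ is an arrival at $u$. That arrival is either the initial one or comes from a move that lies on the path by induction. The path continues by the unique move with this departure, which is the given move.

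Condition 1 excludes vertex conflicts between agents whose paths have not yet ended. Condition 2 excludes visits to a goal after its owner has stopped there. Condition 3 excludes edge conflicts. ∎

**Proof of Theorem 1.** There are at most $Q=m\tau|\mathcal E|\le\tau|\mathcal V|^3$ moves with times up to $\tau$. Enumerate all pairs consisting of

- a handover with $|\mathcal A|\le w$, and
- a set $\mathcal M_0$ of at most $w$ such moves, each with an endpoint in $\mathcal Z$.

There are $(\tau|\mathcal V|)^{\mathcal O(w)}$ pairs. Discard a pair if the trace of $\mathcal M_0$ at some vertex of $\mathcal Z$ is not admissible.

For each remaining pair, create a variable for every $v\notin\mathcal Z$. Its domain consists of the admissible traces at $v$ whose moves touching $\mathcal Z$ are exactly the moves of $\mathcal M_0$ at $v$. The domain has size at most $(Q+1)^{2\tau}$. For adjacent $u,v\notin\mathcal Z$, require that their traces contain the same moves between $u$ and $v$. The cost of a trace at $v$ is the number of its moves that end at $v$.

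By Lemma 1, the satisfying assignments correspond to the early plans whose moves touching $\mathcal Z$ are exactly $\mathcal M_0$. The cost of such a plan is the cost of the assignment plus the number of moves of $\mathcal M_0$ ending in $\mathcal Z$. The constraint graph is $G-\mathcal Z$, so dynamic programming finds a cheapest such plan in time $(\tau|\mathcal V|)^{\mathcal O(\tau(b+1))}$.

Solve the late instance by joint search in time $|\mathcal V|^{\mathcal O(w)}$. If both parts exist, concatenate them. Return the cheapest result over all pairs.

Every result is feasible. A thin solution $Y$ determines one of the enumerated pairs, and for that pair both computed parts cost no more than the corresponding parts of $Y$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

We show that each search reports only feasible solutions, and we bound the time at which it reports an optimal one. Inequality (2) then follows, since $F(X_n)-F_*$ is at most $B-F_*$ for $n<\Lambda$ and is zero afterwards.

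**Part A: CBS.** The selected nodes have depth at most $L$ in a binary tree, so there are fewer than $2^{L+1}$ of them. This proves bound 1.

**Part B: color search.** Fix $(T_1,\dots,T_m)$. Consider paths of these lengths in which each agent $i$ avoids $g_j$ at times $t\ge T_j$, for all $j\ne i$. The only conflicts still possible occur at times $1\le t\le\min\{T_i,T_j\}$, and each makes two paths share a resource. Conversely, a shared resource gives a vertex conflict or an edge conflict. Paths with disjoint color sets share no resource, so every reported solution is feasible.

An optimal solution uses at most $2F_*$ resources. In stage $C=F_*$, some coloring is injective on them. For this coloring and the path lengths of that solution, the search succeeds and reports a solution of cost $F_*$.

Stage $C$ has at most $2^{C+m}$ length vectors and $2^{\mathcal O(C)}|\mathcal V|^{\mathcal O(1)}$ colorings. Each combination requires $m4^C$ breadth-first searches in the time-expanded map. The dynamic program records, for each $i$ and $\mathcal S$, whether agents $1,\dots,i$ can be served by disjoint subsets of $\mathcal S$. It examines $m9^C$ pairs of nested sets. Summing over $C\le F_*$ proves bound 2.

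**Part C: cropping.** Agents removed by cropping are not displaced and sit outside $\mathcal U$. A feasible solution of the cropped instance therefore extends to the original instance at the same cost.

Now let $C\ge F_*$. At most $F_*$ agents are displaced. Take an optimal solution, and form the undirected graph of the edges and loops used by its moves.

Suppose that some component of this graph contains no source of a displaced agent. The agents that move in this component are not displaced, so we can let them stay at their sources throughout. No other moving agent enters the component, and sources are distinct, so this creates no conflict. It lowers the cost, which is a contradiction.

Hence every component contains the source of a displaced agent. It has at most $F_*$ edges, so it lies in $\mathcal U$. The stage is not skipped, and the cropped instance has optimal cost $F_*$.

**Part D: cut search.** Let $k_*=\lceil F_*^{1/(a+2)}\rceil$, and consider stage $k=k_*$, where $C\ge F_*$. If joint search is run, it finds an optimum.

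Otherwise, let $Y$ be an optimal solution of the cropped instance. At most $F_*/k\le k^{a+1}\le w$ of its agents have $T_i>k$. Each move touches at most $2c$ of the sets $\mathcal Z_j$, so some $\mathcal Z_j$ is touched by at most $2cF_*/k\le w$ moves. Thus $Y$ is $(k,\mathcal Z_j,w)$-thin, and Theorem 1 returns an optimum.

It remains to bound the time of a stage $k\le k_*$. Cropping takes polynomial time. Write $\nu=|\mathcal U|$, and let $m'\le\min\{m,\nu\}$ be the number of remaining agents.

- If $m'\le w$, joint search takes time $\nu^{\mathcal O(m')}$.
- If $m'>w$, then $k\le\nu$ and $\tau(b+1)\le k(ck^a+1)\le w$. Slicing and the $k$ applications of Theorem 1 take time $\nu^{\mathcal O(w)}$.

In both cases the time is $\nu^{\mathcal O(\min\{m,w\})}$, and $w=\mathcal O(F_*^{(a+1)/(a+2)})$. With $\nu$ now the largest value of $|\mathcal U|$ over the stages not skipped, the first $k_*$ stages take time

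$$k_*\big(|\mathcal V|^{\mathcal O(1)}+\nu^{\mathcal O(\mu)}\big).$$

We have $k_*\le2^{k_*^{a+1}}$ and $k_*\le F_*\le m(2|\mathcal V|)^m$, so $k_*\le|\mathcal V|^{\mathcal O(\mu)}$. Together with $\nu\le|\mathcal V|$, this proves bound 3.

On a $d$-dimensional grid map we have $a=d-1$. A stage that is not skipped has $|\mathcal U|\le C(2C+1)^d$, where $C\le k_*^{d+1}=\mathcal O(F_*)$. Hence $\nu\le F_*^{\mathcal O(1)}$, which proves bound 4. ∎

**Proof of Corollary 1.** Run the cut search alone. Stop after the first stage $k$ at which the best solution found costs at most $k^{a+2}$. This cannot happen for $k<k_*$, and by Part D it happens at $k=k_*$ with an optimal solution. The time bounds are those of Part D. ∎

## Appendix C. Laying out a formula on a board

The reduction has two steps. Here we place the formula in the plane so that all constraints run along diagonals. Appendix D realizes these constraints by collisions.

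**Definition 4** *(Board).* A *board* consists of a finite set of points of $\mathbb Z^2$, called *signals*, and a set of *connectors*. Each signal takes a value in $\{+1,-1\}$. A connector has a direction $\sigma=\pm1$, a length $r\ge2$, signs $e,e'=\pm1$, a *source* signal $(x,y)$ and a *target* signal $(x-r,\,y+\sigma r)$. There are two kinds of connectors.

- A *link* forbids that its source has value $e$ while its target has value $e'$.
- A *fork* has $\sigma=e=e'=+1$ and $r=2$. It forbids the values $(+1,-1,+1)$ on the three signals $(x,y)$, $(x-1,y+1)$, $(x-2,y+2)$.

The two *ports* of a connector are the triples

$$(\sigma,\,x,\,y+e/2)\qquad\text{and}\qquad(\sigma,\,x,\,y+\sigma r+e'/2).$$

The board is *proper* if all ports are distinct and no signal is the source of two connectors of the same direction. It is *satisfiable* if some choice of values violates no connector.

**Lemma 2.** *From a bounded formula of size $\ell$, one can construct in polynomial time a proper board that is satisfiable if and only if the formula is. The board has $\Theta(\ell)$ signals and $\mathcal O(\ell)$ connectors, and it lies in a square of side $\mathcal O(\sqrt\ell)$.*

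**Proof.** *The core.* Let $\lambda=\lceil\sqrt\ell\rceil$. Give each variable and each clause its own point of $\{0,4,\dots,4(\lambda-1)\}^2$. At the point of a variable, place a signal that represents its truth value. At the point of a clause, place the source of a fork, and assign the three signals of the fork to the three literals.

These *core* signals are distinct, lie in $[-4\lambda,4\lambda]^2$, and have even coordinate sums. The ports of the forks are distinct.

*The chains.* Consider an occurrence of a literal. Let $u$ be the signal of its variable, and let $e_u$ be the value that makes the literal false. Let $v$ be its signal in the fork, and let $e_v$ be the value of $v$ in the forbidden pattern.

Add three signals $z_1,z_2,z_3$ and four links, which forbid respectively

$$(u,z_1)=(e_u,-1),\quad(z_1,z_2)=(+1,-1),\quad(z_2,z_3)=(+1,-1),\quad(z_3,v)=(+1,-e_v).$$

These four links can be satisfied exactly when $u=e_u$ implies $v=e_v$. So a false literal forces $v=e_v$, while a true literal allows $v=-e_v$. A fork forbids precisely that $v=e_v$ for all three of its signals. The board is therefore satisfiable if and only if the formula is.

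*Positions.* Write $u-v=\alpha_0(1,-1)+\beta_0(1,1)$, where $\alpha_0,\beta_0$ are integers of absolute value at most $8\lambda$. Let $R\ge10\lambda$ be a constant multiple of $\lambda$, to be fixed below. For integers $\alpha,\beta\in[3R,4R)$, put

$$z_1=u+\alpha(1,-1),\qquad z_2=z_1+\beta(1,1),\qquad z_3=v+(\beta+\beta_0)(1,1).$$

Then $z_2=z_3+(\alpha+\alpha_0)(1,-1)$, so the four links have the required form:

| Link | Source | Target | Direction | Length |
|---|---|---|---|---|
| 1 | $z_1$ | $u$ | $+1$ | $\alpha$ |
| 2 | $z_2$ | $z_1$ | $-1$ | $\beta$ |
| 3 | $z_2$ | $z_3$ | $+1$ | $\alpha+\alpha_0$ |
| 4 | $z_3$ | $v$ | $-1$ | $\beta+\beta_0$ |

Write $x(\cdot)$ and $y(\cdot)$ for coordinates. The signals and ports fall into three zones with disjoint $x$-ranges:

- the core, with $|x|\le4\lambda$;
- a middle zone, with $3R-12\lambda\le x\le4R+12\lambda$, containing $z_1$, $z_3$ and the ports of links 1 and 4;
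- a far zone, with $x\ge6R-4\lambda$, containing $z_2$ and the ports of links 2 and 3.

Also $y(z_1)\le-26\lambda$ and $y(z_3)\ge18\lambda$. The signals and ports of a single chain are distinct. We add the chains one at a time and choose $(\alpha,\beta)$ to avoid coincidences with earlier chains.

In the far zone, the five new objects are located at $(x(z_2),y(z_2))$, $(x(z_2),y(z_1))$ or $(x(z_2),y(z_3))$, up to fixed shifts. Each of these points is an injective function of $(\alpha,\beta)$. There are $\mathcal O(\lambda^2)$ earlier objects, so $\mathcal O(\lambda^2)$ pairs are excluded.

In the middle zone, the heights and directions show that $z_1$ and the two ports of link 1 can each coincide only with the corresponding object of an earlier chain. Let $u'$ and $z_1'$ belong to that chain. A coincidence requires $x(z_1')=x(z_1)$. It also requires that $u'$ and $u$ differ by at most 1 in $y$ or in $x+y$.

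Every row and every diagonal contains $\mathcal O(\lambda)$ core signals, and each core signal belongs to at most four chains. So only $\mathcal O(\lambda)$ earlier chains qualify, and each excludes one value of $\alpha$. The same argument, with $v$ and $x-y$, shows that $z_3$ and link 4 exclude $\mathcal O(\lambda)$ values of $\beta$.

In total, $\mathcal O(\lambda R+\lambda^2)$ of the $R^2$ pairs are excluded. A valid pair exists when $R/\lambda$ is a large enough constant, and it can be found by trying all pairs. Finally, the table shows that no signal is the source of two connectors of the same direction. ∎

## Appendix D. Proof of Proposition 1

Translate the board of Lemma 2 into $\{1,\dots,W-1\}^2$, where $W=\Theta(\sqrt\ell)$. We create one agent for each signal and one for each connector.

**Part A: the instance.** Cells have coordinates $(X,Y)$ in $[0,40W]\times[0,20W]$, with $X$ increasing eastward. The free cells are

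- the *lanes*, which are the rows $Y\equiv\pm1\pmod{20}$;
- the *streets*, which are the columns $X\equiv0,8,10,18\pmod{20}$;
- some cells belonging to ports, described below.

All other cells are obstacles.

The agent of signal $(x,y)$ travels from $(20x,20y)$ to $(20(x+W),20y)$.

Let $t_{+1}=0$ and $t_{-1}=10$. For a connector with source $(x,y)$ and parameters $\sigma,r,e,e'$, put

$$\xi=20x+4+t_\sigma,\qquad Y_0=20y+e,\qquad Y_1=20(y+\sigma r)+e'.$$

The streets nearest to column $\xi$ are $\xi-4$ and $\xi+4$. We call $(\xi,Y_0)$ the *entry* of the connector and $(\xi,Y_1)$ its *exit*. Its agent travels from $(\xi,\,Y_0+e\,t_\sigma)$ to $(\xi,\,Y_1+e')$.

A port $(\sigma,x,j+\frac12)$ owns the 17 cells of column $\xi$ in rows $20j+2,\dots,20j+18$. In the first port of a link, we free the $t_\sigma$ cells leading from its start to its entry, which form a dead end. In the first port of a fork, we free all 17 cells, which join lane $Y_0$ to lane $Y_0+18$. In the second port of any connector, we free only its goal, which is also a dead end. Since ports are distinct, these choices do not interfere.

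**Part B: shortest paths.** Two horizontally adjacent free cells always lie on a lane. A signal agent therefore has exactly two shortest paths. For $f=\pm1$, it steps onto lane $20y+f$, runs east, and steps back to its goal. We identify $f$ with the value of the signal. At times $1\le t\le20W+1$, the agent is at

$$(20x-1+t,\ 20y+f).\tag{D.1}$$

A connector agent on a shortest path reaches its entry at time $t_\sigma$, takes a shortest path to its exit, and steps to its goal. Since $r\ge2$, the row $20(y+\sigma)$ lies strictly between $Y_0$ and $Y_1$. This row is free only on streets. The distance from entry to exit is therefore at least $|Y_1-Y_0|+8$, and the paths along the streets $\xi\pm4$ attain it.

On a path of this length, all vertical steps have direction $\sigma$, and there are exactly four outward horizontal steps followed by four return steps. No vertical step is possible in a column strictly between $\xi$ and $\xi\pm4$. So the outward steps lie on one lane, and the return steps lie on one lane.

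Before the outward steps and after the return steps, the path stays in column $\xi$. In that column, the entry and the exit are each adjacent only to an obstacle and to a cell of the connector's own port. Hence the return lane is $Y_1$, and the outward lane is $Y_0$ or, for a fork, possibly $Y_0+18$.

Call the path *left* or *right* according to whether it uses street $\xi-4$ or $\xi+4$. A left path makes its four westward steps on the outward lane. A right path makes them on lane $Y_1$.

**Part C: conflicts between agents of one kind.** In Parts C and D, every agent follows a shortest path without waiting.

Signals with different $y$ use disjoint rows. Signals with the same $y$ move in step, so their columns always differ by at least 20. Thus signals never conflict with each other.

Connectors with different pairs $(\sigma,x)$ use disjoint columns. Consider two connectors with the same pair. Since the board is proper, their sources have different $y$, so their values of $Y_0$ differ by at least 18.

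Between entry and exit, the row of a connector at time $t$ is $Y_0+\sigma(t-t_\sigma-h)$, where $h\in\{0,\dots,8\}$ counts its horizontal steps so far. While both are between entry and exit, the two connectors are therefore at least 10 rows apart. Before its entry and after its exit, a connector occupies cells that no other agent visits. Thus connectors never conflict with each other.

**Part D: conflicts between a signal and a connector.** A signal is at its start only at time 0, when it is on a street and no connector is. No connector visits the goal of a signal. Any conflict therefore occurs on a lane, with the signal's position given by (D.1).

Let the signal $(x',y')$ have value $f$, and write $y'=y+\sigma r'$. Suppose that the connector is on the signal's lane $Y=20y'+f$ at time $t$. Suppose also that it has made $h$ horizontal steps, of which $j\le4$ were westward. Its column is then $\xi+h-2j$, and

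$$t=t_\sigma+\sigma(Y-Y_0)+h=t_\sigma+20r'+\sigma(f-e)+h.$$

By (D.1), the column of the signal minus the column of the connector equals $2j-o$, where

$$o=20(x-x'-r')+5-\sigma(f-e)\ \in\ 20(x-x'-r')+\{3,5,7\}.$$

Since $o$ is odd, there is no vertex conflict.

An edge conflict occurs exactly when the connector steps west on this lane while $2j-o=-1$. This requires $o=2j+1$ with $0\le j\le3$, and hence $x'=x-r'$.

Conversely, suppose that $x'=x-r'$ and that the connector's four westward steps lie on this lane. Then $r'\ge0$ and $o\in\{3,5,7\}$, and the step taken when $j=(o-1)/2$ is an edge conflict. Formula (D.1) applies at that step because $[\xi-4,\xi+4]\subseteq[20x',20(x'+W)]$.

This gives the complete list of conflicts:

- A left path with outward lane $Y_0$ has a conflict if and only if the source has value $e$.
- A left path of a fork with outward lane $Y_0+18$ has a conflict if and only if the signal $(x-1,y+1)$ has value $-1$.
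- A right path has a conflict if and only if the target has value $e'$.

So a connector has a conflict-free shortest path exactly when its constraint is satisfied. By Part C, the connectors can choose their paths independently. Hence $F_*=F_0$ if and only if the board is satisfiable.

**Part E: costs and a feasible solution.** There are $m=\Theta(\ell)$ agents and $\mathcal O(W^2)=\mathcal O(\ell)$ cells. All distances are $\mathcal O(W)$, and each of the $\Theta(\ell)$ signals has distance $20W+2$. Thus $F_0=\Theta(\ell^{3/2})$.

For a feasible solution, first let all connectors take right paths while the signals wait. These paths avoid the columns $X\equiv0\pmod{20}$, where the signals start. Once all connectors have reached their goals, which lie off the lanes, let all signals move together with value $+1$. Every agent finishes by time $\mathcal O(W)$, so $B=\Theta(\ell^{3/2})$. ∎

## Appendix E. Proof of Theorem 3

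For setting (a), we use Proposition 1. For setting (b), we use the following routine construction, in the style of [23].

Give each variable an agent with two internally disjoint directed paths of length 5, one for each truth value. Give each clause an agent with three paths of length 5, one for each literal, and a private path of length 6. There are no loops.

Suppose that a literal is the $j$-th occurrence of its variable, where $j\le4$. Identify the $j$-th inner vertex of its path with the $j$-th inner vertex of the variable's path for the value that makes the literal false.

A variable agent can reach its goal only along one of its own two paths. A clause agent that avoids its private path must visit one of its three shared vertices, at the corresponding time $j$. It can do so without conflict only if that literal is true. Conversely, if every clause agent takes the path of a true literal, all paths are disjoint. Hence $F_*=F_0=5m$ if and only if the formula is satisfiable. Here $m=\ell$, and the private paths give a feasible solution with $B\le6m$.

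In both settings, $B=\mathcal O(F_*)$, and $B$ and $|\mathcal V|$ are polynomial in $\ell$. Moreover, $\Phi\le\kappa\ell$ for an absolute constant $\kappa$. Let $\epsilon>0$ be the constant of the randomized ETH for bounded formulas, and put $\gamma=\epsilon/\kappa$.

Suppose that an algorithm guarantees (3). Run it on the constructed instance for

$$N=\Big\lceil\big(3(B|\mathcal V|)^q\big)^{1/\theta}\,2^{\gamma\kappa\ell}\Big\rceil$$

iterations, and accept if it outputs a feasible solution of cost $F_0$.

An unsatisfiable formula is never accepted. For a satisfiable formula, (3) gives $\mathbb E[\delta_N]\le1/3$. Since $\delta_N$ is a non-negative integer, Markov's inequality shows that $\delta_N=0$ with probability at least $2/3$, and then we accept. The total time is $2^{\epsilon\ell}\ell^{\mathcal O(1)}$, which contradicts the hypothesis. ∎

## References

[1] X. He, X. Tang, W. Cai, J. Li, A stochastic process approach for multi-agent path finding with non-asymptotic performance guarantees, Artif. Intell. 329 (2024) 104084.

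[2] R. Stern et al., Multi-agent pathfinding: definitions, variants, and benchmarks, in: SoCS, 2019.

[3] G. Sharon, R. Stern, A. Felner, N.R. Sturtevant, Conflict-based search for optimal multi-agent pathfinding, Artif. Intell. 219 (2015) 40–66.

[4] O. Gordon, Y. Filmus, O. Salzman, Revisiting the complexity analysis of conflict-based search: new computational techniques and improved bounds, arXiv:2104.08759, 2021.

[5] L. Cohen et al., Anytime focal search with applications, in: IJCAI, 2018.

[6] J. Li, Z. Chen, D. Harabor, P.J. Stuckey, S. Koenig, Anytime multi-agent path finding via large neighborhood search, in: IJCAI, 2021.

[7] A. Combrink, S.F. Roselli, M. Fabian, AOC-CBS: anytime-optimal continuous-time conflict-based search for generalised multi-agent path finding, arXiv:2608.08175, 2026.

[8] D. Shah, Q. Xie, Z. Xu, Non-asymptotic analysis of Monte Carlo tree search, arXiv:1902.05213, 2019.

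[9] L. Orseau, R. Munos, Super-exponential regret for UCT, AlphaGo and variants, arXiv:2405.04407, 2024.

[10] F. Fioravantes, D. Knop, J.M. Křišťan, N. Melissinos, M. Opler, Exact algorithms and lowerbounds for multiagent path finding: power of treelike topology, in: AAAI, 2024.

[11] E. Eiben, R. Ganian, I. Kanj, The parameterized complexity of coordinated motion planning, in: SoCG, 2023.

[12] A. Deligkas, E. Eiben, R. Ganian, I. Kanj, M.S. Ramanujan, Parameterized algorithms for coordinated motion planning: minimizing energy, in: ICALP, 2024.

[13] H. Molter, M. Zehavi, Collision-free movement on grids and beyond, arXiv:2609.31099, 2026.

[14] J. Yu, Intractability of optimal multirobot path planning on planar graphs, IEEE Robot. Autom. Lett. 1 (2016) 33–40.

[15] T. Geft, Fine-grained complexity analysis of multi-agent path finding on 2D grids, in: SoCS, 2023.

[16] T. Geft, D. Halperin, Refined hardness of distance-optimal multi-agent path finding, in: AAMAS, 2022.

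[17] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, J. ACM 41 (1994) 153–180.

[18] F. Dorn, F.V. Fomin, D. Lokshtanov, V. Raman, S. Saurabh, Beyond bidimensionality: parameterized subexponential algorithms on directed graphs, arXiv:1001.0821, 2010.

[19] S. Tazari, Faster approximation schemes and parameterized algorithms on H-minor-free and odd-minor-free graphs, arXiv:1004.3392, 2010.

[20] N. Alon, R. Yuster, U. Zwick, Color-coding, J. ACM 42 (1995) 844–856.

[21] D. Marx, Can you beat treewidth?, Theory Comput. 6 (2010) 85–112.

[22] M. de Berg, H.L. Bodlaender, S. Kisfaludi-Bak, D. Marx, T.C. van der Zanden, A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs, SIAM J. Comput. 49 (2020) 1291–1331.

[23] J. Yu, S.M. LaValle, Structure and intractability of optimal multi-robot path planning on graphs, in: AAAI, 2013.

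[24] R. Dechter, Bucket elimination: a unifying framework for reasoning, Artif. Intell. 113 (1999) 41–85.

[25] M. Naor, L.J. Schulman, A. Srinivasan, Splitters and near-optimal derandomization, in: FOCS, 1995.

[26] E.D. Demaine, M. Hajiaghayi, K. Kawarabayashi, Algorithmic graph minor theory: decomposition, approximation, and coloring, in: FOCS, 2005.

[27] T. Korhonen, A single-exponential time 2-approximation algorithm for treewidth, in: FOCS, 2021.

[28] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. 63 (2001) 512–530.

[29] Z. Dvořák, Sublinear separators, fragility and subexponential expansion, Eur. J. Comb. 52 (2016) 103–119.
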